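\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\h}{\mathbf{h}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ll}{\mathcal{L}_{\rm learn}}
\newcommand{\Lf}{\mathcal{L}_{\rm fix}}
\newcommand{\Avg}{\operatorname{Avg}}

\title{The Price of Inducing Neural Collapse in Imbalanced Learning:\\ How Much Can a Learnable Classifier Gain over a Fixed ETF?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixing the last-layer classifier as a simplex equiangular tight frame (ETF) induces neural collapse for any class sizes. On imbalanced data a learnable classifier moves away from the ETF, because doing so lowers the training loss. We ask \emph{how much loss is given up by forbidding this move}. We work in the layer-peeled model with a norm bound on each feature and each classifier vector. For every number of classes, all class sizes and every logit scale, the optimal cross entropy (CE) with a fixed ETF is at most $A/G$ times that with a learnable classifier, where $A$ and $G$ are the arithmetic and geometric means of the class sizes. With at least three classes, $A/G$ is the exact supremum over the logit scale. The same answer holds for the focal and generalized CE losses. The proof rests on a stronger form of the neural collapse optimality theorem: the ETF minimizes the \emph{product} of the class-wise softmax errors. We also show that, at large logit scale, a learnable classifier obtains its gain by making the loss of each class inversely proportional to its size.
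\end{abstract}

\section{Introduction}

A classification network consists of a backbone that produces features and a linear classifier that turns them into logits. When it is trained to convergence on balanced data, the features of each class concentrate at one point, and these points line up with the classifier vectors along a simplex equiangular tight frame (ETF). This is called neural collapse \cite{papyan}. It is the global optimum of the layer-peeled model (LPM), in which the features are free variables \cite{fang,graf,lu}. On imbalanced data the optimum is no longer symmetric, and the classifier vectors of small classes can even merge \cite{fang}.

Yang et al.\ \cite{yang} proposed to fix the classifier as an ETF. They start from an LPM that bounds the norm of every feature and every classifier vector, and prove that fixing the classifier restores neural collapse for all class sizes. Their fixed model is a restriction of their learnable one, so its optimal loss can only be higher. They do not compare the two optimal values. We study this comparison:

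\medskip
\emph{By what factor can a learnable classifier beat a fixed ETF on the training objective?}
\medskip

Both optimal losses decay exponentially in the logit scale, so a small gain in margin can change the loss by a large factor. Moreover, we know no closed form for the learnable optimum with general class sizes. Nevertheless, the worst case over the logit scale has an exact and simple value. With at least three classes, it is the arithmetic mean of the class sizes divided by their geometric mean.

The reason is a trade-off among classes. A learnable classifier can lower the softmax error of some classes below the ETF value. We prove that it must then raise the other errors so much that their product does not decrease. The known optimality theorem controls the sum of the class-wise losses. Its proof does not exclude giving up a few classes, whose errors cannot exceed one, in return for large relative gains on the others. To exclude this, we center the classifier at a weighted mean whose weights depend on the errors themselves.

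We make three contributions.
\begin{itemize}
\item We prove that neural collapse uniquely minimizes the product of the class-wise softmax errors, for every number of classes and every logit scale (Theorem~\ref{thm:product}). This implies the balanced optimality theorem of \cite{lu,graf,yaras}. For three or more classes, the geometric mean is the smallest power mean for which such a statement holds.
\item We determine the worst-case price of a fixed ETF for arbitrary class sizes and a family of losses that includes cross entropy (CE). For CE we give two-sided bounds at every scale (Theorem~\ref{thm:price}).
\item We describe the learnable optimum at large scale. Its angles tend to those of the ETF, while every class contributes asymptotically the same total loss (Theorem~\ref{thm:structure}).
\end{itemize}

\section{Related Work}

\textbf{Fixed Classifiers.} Experiments show that the last layer can often be fixed without loss of accuracy, as a Hadamard matrix \cite{hoffer}, a regular polytope \cite{pernici} or a simplex ETF \cite{zhu}. For imbalanced data, \cite{yang} proves that the optimal features align with a fixed ETF. In \cite{xzhou}, symmetry is restored by requiring the classifier vectors to sum to zero. These works describe the solution after the restriction. We quantify what the restriction costs.

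\textbf{Neural Collapse.} For balanced classes, the optimality of the ETF under CE was proved with norm constraints in \cite{lu,ew,graf,fang,yaras} and with regularization in \cite{zhu}. The optimal value appears earlier in \cite{normface}. Other losses are treated in the regularized model by \cite{jzhou}, and the case of more classes than dimensions by \cite{jiang,alcala}. For imbalanced classes, \cite{fang} discovered minority collapse, \cite{thram,hong} describe minimizers of the regularized model, and \cite{nguyen} treats contrastive losses. With normalized features and classifiers, weighting each class by its inverse frequency restores the ETF \cite{li}. To our knowledge, neither the product inequality nor a sharp comparison of the fixed and learnable optima has appeared before. Appendix~\ref{app:compare} states what our proofs take from earlier work.

\section{Preliminaries}

\subsection{Neural Collapse}

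There are $K\ge2$ classes. Class $k$ has $n_k\ge1$ samples, with features $\h_{k,i}\in\mathbb{R}^d$, and a classifier vector $\w_k\in\mathbb{R}^d$. We write $N=\sum_kn_k$ and $q=K-1$.

\begin{definition}[Simplex ETF and neural collapse]
Unit vectors $\m_1,\dots,\m_K$ form a simplex ETF if $\langle\m_j,\m_k\rangle=-1/q$ for all $j\ne k$. A configuration is in neural collapse if $\w_1,\dots,\w_K$ form a simplex ETF and every feature of class $k$ equals $\w_k$.
\end{definition}

A simplex ETF exists exactly when $d\ge K-1$, and its vectors sum to zero.

\subsection{Layer-peeled Model}

The model of \cite{yang} has no bias and imposes $\|\w_k\|^2\le E_W$ and $\|\h_{k,i}\|^2\le E_H$. We rescale all vectors into the unit ball and keep the \emph{logit scale} $s=\sqrt{E_WE_H}>0$ as a parameter. The predicted probabilities are
\[
p_j(\h)=\frac{\exp(s\langle\h,\w_j\rangle)}{\sum_{l=1}^K\exp(s\langle\h,\w_l\rangle)}.
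\]
The \emph{softmax error} of a feature $\h$ of class $k$ is $1-p_k(\h)$. In neural collapse, the correct logit exceeds every other logit by $t$ and every error equals $\eps_*$, where
\begin{equation}
t=\frac{sK}{q},\qquad \eps_*=\frac{q}{q+e^t}.
\end{equation}

\begin{definition}[Admissible loss]
A loss $\phi:(0,1)\to(0,\infty)$, applied to the softmax error, is admissible if it is increasing and $u\mapsto\log\phi(e^u)$ is convex.
\end{definition}

By H\"older's inequality, every convergent sum of positive powers of $\eps$ with positive coefficients is admissible. This covers the CE loss $-\log(1-\eps)$, the focal loss $-\eps^\gamma\log(1-\eps)$ with $\gamma\ge0$ \cite{focal}, and the generalized CE loss $(1-(1-\eps)^\gamma)/\gamma$ with $0<\gamma\le1$ \cite{gce}.

The optimal loss with a learnable classifier is
\begin{equation}\label{eq:lpm}
\Ll=\min_{\W,\bH}\ \frac1N\sum_{k=1}^K\sum_{i=1}^{n_k}\phi\big(1-p_k(\h_{k,i})\big)
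\quad\text{s.t.}\quad\|\w_k\|\le1,\ \ \|\h_{k,i}\|\le1.
\end{equation}
For $d\ge K-1$, let $\Lf$ be the minimum over $\bH$ alone when $\W$ is a simplex ETF. For CE these are problems (4) and (5) of \cite{yang}. We call
\[
\Gamma(s)=\Lf/\Ll\ \ge1
\]
the \emph{price} of fixing the classifier.

\section{Main Results}

\subsection{The ETF Minimizes the Product of Errors}

Our first result concerns one feature from each class. It does not involve the class sizes or the loss.

\begin{theorem}\label{thm:product}
Let $K\ge2$, $d\ge1$ and $s>0$. Let $\w_1,\dots,\w_K,\h_1,\dots,\h_K$ lie in the unit ball of $\mathbb{R}^d$, and put $\eps_k=1-p_k(\h_k)$. Then
\begin{equation}\label{eq:product}
\prod_{k=1}^K\eps_k\ \ge\ \eps_*^K,
\end{equation}
with equality if and only if the configuration is in neural collapse.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:product}.
\end{proof}

For an admissible loss, Jensen's inequality and (\ref{eq:product}) give
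\begin{equation}\label{eq:gm}
\Big(\prod_k\phi(\eps_k)\Big)^{1/K}\ \ge\ \phi\Big(\prod_k\eps_k^{1/K}\Big)\ \ge\ \phi(\eps_*).
\end{equation}
The balanced optimality theorem \cite{lu,graf,yaras} is the corresponding bound on the arithmetic mean of the CE losses.

\begin{remark}\label{rem:avg}
Theorem~\ref{thm:product} needs the vector-wise constraints used in \cite{yang}. Under the averaged constraints $\Avg_k\|\w_k\|^2\le1$ and $\Avg_k\|\h_k\|^2\le1$ of \cite{fang}, the ETF still minimizes the mean CE loss, but (\ref{eq:product}) fails. Take $K=10$, $s=1$ and a unit vector $\bu$. Put $\w_1=3\bu$ and $\h_1=\sqrt{10}\,\bu$, and put $\w_j=-\bu/3$ and $\h_j=\mathbf0$ for $j>1$. Then $\prod_k\eps_k<9e^{-10}<0.001$, whereas $\eps_*^{10}>0.05$.
\end{remark}

\subsection{The Price of a Fixed Classifier}

Define
\[
A=\frac1K\sum_kn_k,\qquad G=\Big(\prod_kn_k\Big)^{1/K},\qquad D=\sum_k\Big(\log\frac{n_k}{G}\Big)^2.
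\]

\begin{theorem}\label{thm:price}
Let $d\ge K-1$, let the class sizes be arbitrary, and let $\phi$ be admissible.
\begin{itemize}
\item[(i)] For every $s>0$, we have $\Gamma(s)\le A/G$.
\item[(ii)] If $K\ge3$ and $\phi$ is the CE loss, then for every $s>0$,
\[
(1-\eps_*)\,e^{-4D/s}\,\frac AG\ \le\ \Gamma(s)\ \le\ \frac AG.
\]
\item[(iii)] If $K\ge3$ and $\phi(\eps)\sim c\,\eps^\beta$ as $\eps\to0$ for some $c,\beta>0$, then
\[
\sup_{s>0}\Gamma(s)=\lim_{s\to\infty}\Gamma(s)=\frac AG.
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:price}.
\end{proof}

Part (iii) applies to the CE, focal and generalized CE losses. For $K=2$ the price is $1$, since an antipodal pair gives both classes the largest possible margin. Part (i) also has a consequence for actual networks. Whatever the backbone, if the features and classifier obey the norm bounds, the training loss is at least $(G/A)\,\phi(\eps_*)$.

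\begin{remark}\label{rem:sharp}
At large scale, (\ref{eq:product}) is the only limit on trading errors among classes. Let $K\ge3$, and take any positive numbers $b_k$ with $\prod_kb_k=1$. Lemma~\ref{lem:shift} gives configurations with $\eps_k\le(1+o(1))\,b_k\eps_*$ for all $k$ as $s\to\infty$. If the $b_k$ are not all equal, their power means of negative order are less than one. So Theorem~\ref{thm:product} becomes false when the geometric mean is replaced by any such mean.
\end{remark}

\subsection{Where the Gain Comes From}

\begin{theorem}\label{thm:structure}
Fix $K\ge3$, $d\ge K-1$ and the class sizes, and let $\phi$ be the CE loss. For all sufficiently large $s$, every global minimizer of (\ref{eq:lpm}) has $\h_{k,i}=\h_k$ independent of $i$, and for all $j\ne k$,
\begin{gather}
\|\h_k-\w_k\|=O(s^{-1}),\qquad\langle\w_j,\w_k\rangle=-\frac1q+O(s^{-1}),\label{eq:angles}\\
n_k\,p_j(\h_k)=Ge^{-t}\big(1+O(s^{-1/2})\big).\label{eq:equal}
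\end{gather}
The implied constants depend only on $K$ and the class sizes. In particular, the loss of a sample in class $k$ is $(G/n_k+o(1))\,\Lf$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:structure}.
\end{proof}

Thus, at large scale, learning the classifier helps the classes larger than $G$ and hurts those smaller than $G$. Exact neural collapse forces equal class-wise losses \cite{jwang}. Theorem~\ref{thm:structure} shows that angles within $O(1/s)$ of the ETF are compatible with losses that differ by the full imbalance ratio.

\begin{remark}
In \cite{yang} the negative gradient with respect to $\w_k$ is split, up to a common factor, into a pull term $n_k(1-p_k(\h_k))\h_k$ and a push term $-\sum_{j\ne k}n_jp_k(\h_j)\h_j$. It is argued there that the push dominates for a small class under extreme imbalance. Theorem~\ref{thm:structure} treats the other order of limits, with fixed imbalance and growing scale. At the optimum, the two terms equal $qGe^{-t}(\h_k+o(1))$ and $Ge^{-t}(\h_k+o(1))$. Their ratio tends to $K-1$ for every class, as it is on balanced data.
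\end{remark}

\section{Long-tailed Class Sizes}

The long-tailed CIFAR benchmarks in \cite{yang} use class sizes that decay geometrically, $n_k\propto\tau^{(k-1)/(K-1)}$, where $\tau=n_{\min}/n_{\max}$. Ignoring rounding,
\[
\frac AG=\frac{1-\tau^{K/(K-1)}}{K\sqrt\tau\,\big(1-\tau^{1/(K-1)}\big)}.
\]
Table~\ref{tab} evaluates this formula. For comparison, it lists the bound $\Gamma\le A/n_{\min}$, which follows from the balanced theorem on replacing each $n_k$ by $n_{\min}$.

\begin{table}[ht]
\centering
\caption{The worst-case price of a fixed ETF for geometrically decaying class sizes.}\label{tab}
\medskip
\begin{tabular}{l|ccc|ccc}
\toprule
&\multicolumn{3}{c|}{$K=10$}&\multicolumn{3}{c}{$K=100$}\\
$\tau$&0.005&0.01&0.02&0.005&0.01&0.02\\
\midrule
Bound $A/n_{\min}$&44.8&24.8&14.0&38.2&21.8&12.7\\
Exact supremum $A/G$&3.17&2.48&1.98&2.70&2.18&1.79\\
\bottomrule
\end{tabular}
\end{table}

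These benchmarks are evaluated with equal weight on all classes. By Theorem~\ref{thm:structure}, the class-averaged training loss of the learnable optimum, divided by $\Lf$, tends to $\Avg_k(G/n_k)$. For geometric class sizes the numbers $\log(n_k/G)$ are symmetric about zero, so this limit is again $A/G$. Hence, at large scale, the learnable classifier loses on the class-averaged loss the same factor that it wins on the training objective.

\section{Conclusion}

We have shown that the simplex ETF minimizes the product of the class-wise softmax errors at every logit scale. As a result, fixing the classifier raises the optimal loss of the layer-peeled model by at most the ratio of the arithmetic to the geometric mean of the class sizes. With at least three classes, this is sharp for every choice of class sizes. At large scale, the saving of a learnable classifier is made at the expense of the classes smaller than the geometric mean. Appendix~\ref{app:limit} states the limits of these results.

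\appendix

\section{Proof for Theorem \ref{thm:product}}\label{app:product}

Put
\[
\lambda_k=-\log\eps_k,\qquad\lambda_*=-\log\eps_*=\log(1+e^t/q),\qquad z_k=\log(e^{\lambda_k}-1).
\]
Thus $z_k$ is the log-odds of the correct class, and
\begin{equation}\label{eq:z}
e^{-z_k}=\sum_{j\ne k}\exp\big(s\langle\h_k,\w_j-\w_k\rangle\big).
\end{equation}
Neural collapse gives equality in (\ref{eq:product}). It therefore suffices to assume
\begin{equation}\label{eq:assume}
\sum_k\lambda_k\ \ge\ \Lambda:=K\lambda_*
\end{equation}
and deduce neural collapse. After a lemma, we show that $\lambda_k=\lambda_*$ for all $k$, first for $K\le14$ and then for $K\ge15$. We then identify the configuration.

\subsection{Centering at a weighted mean}

Write $\mathcal S(\pi)=-\sum_j\pi_j\log\pi_j$ for the entropy and $B(x)=-x\log x-(1-x)\log(1-x)$ for the binary entropy.

\begin{lemma}\label{lem:center}
Let $\pi$ and $\rho$ be probability vectors with positive entries. Put $\bar\w=\sum_j\pi_j\w_j$ and $r_k=\|\w_k-\bar\w\|$. Then
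\begin{gather}
(1-\pi_k)z_k-B(\pi_k)+\mathcal S(\pi)\ \le\ s\langle\h_k,\w_k-\bar\w\rangle\ \le\ sr_k,\label{eq:c1}\\
\sum_k\pi_kr_k(r_k-1)\le0,\label{eq:c2}\\
\sum_k\rho_kr_k\le1+\sum_k\frac{(\rho_k-\pi_k)^2}{4\pi_k}.\label{eq:c3}
\end{gather}
\end{lemma}
\begin{proof}
Apply Jensen's inequality to (\ref{eq:z}) with the weights $\omega_j=\pi_j/(1-\pi_k)$, $j\ne k$:
\[
-z_k\ge\sum_{j\ne k}\omega_j\big(s\langle\h_k,\w_j-\w_k\rangle-\log\omega_j\big)
=\frac{-s\langle\h_k,\w_k-\bar\w\rangle+\mathcal S(\pi)-B(\pi_k)}{1-\pi_k}.
\]
Together with $\|\h_k\|\le1$, this gives (\ref{eq:c1}). Since $\sum_k\pi_k(\w_k-\bar\w)=\mathbf0$ and $\|\w_k\|\le1$,
\[
\sum_k\pi_kr_k^2=\sum_k\pi_k\langle\w_k-\bar\w,\w_k\rangle\le\sum_k\pi_kr_k,
\]
which is (\ref{eq:c2}). Finally, sum the inequalities $(\rho_k-\pi_k)(r_k-1)\le\pi_k(r_k-1)^2+(\rho_k-\pi_k)^2/(4\pi_k)$ to get
\[
\sum_k\rho_kr_k\le1+\sum_k\pi_kr_k(r_k-1)+\sum_k\frac{(\rho_k-\pi_k)^2}{4\pi_k}.
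\]
Now (\ref{eq:c3}) follows from (\ref{eq:c2}).
\end{proof}

For uniform $\pi$ we have $\mathcal S(\pi)-B(1/K)=(q/K)\log q$, and (\ref{eq:c1}) becomes
\begin{equation}\label{eq:unif}
z_k+\log q\ \le\ t\langle\h_k,\w_k-\bar\w\rangle\ \le\ tr_k.
\end{equation}

\subsection{At most fourteen classes}

Take $\pi$ uniform and put $g(r)=\log(1+e^{tr}/q)$, so that $g(1)=\lambda_*$. By (\ref{eq:unif}), $\lambda_k\le g(r_k)$, where $0\le r_k\le2$.

We claim that $g'(r)/(2r-1)$ is strictly decreasing on $(1/2,2]$. Its logarithmic derivative is
\[
\frac{t}{1+e^{tr}/q}-\frac1{r-1/2}.
\]
Put $y=tr$. Since $r\le2$, we have $t(r-1/2)\le3y/4$, so it suffices to show $3y/4-1<e^y/q$. This is clear for $y\le4/3$. For $y>4/3$, the tangent to $e^y$ at $7/3$ gives
\[
e^y\ge e^{7/3}(y-4/3)>\tfrac{3q}{4}(y-4/3),
\]
because $e^{7/3}>10$ and $q\le13$. This proves the claim.

Since $g'>0$, it follows that $g'(r)-(2r-1)g'(1)$ is positive on $[0,1)$ and negative on $(1,2]$. Hence
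\[
g(r)\le\lambda_*+g'(1)\,r(r-1)\qquad(0\le r\le2),
\]
with equality only at $r=1$. Summing and using (\ref{eq:c2}) gives $\sum_k\lambda_k\le\Lambda$. By (\ref{eq:assume}), equality holds at every step. So $r_k=1$ and $\lambda_k=\lambda_*$ for all $k$.

\subsection{At least fifteen classes}

\textbf{Step 1: no class carries too much weight.} By (\ref{eq:z}), $e^{-z_k}\ge qe^{-2s}$. Therefore
\[
\lambda_k\le X:=\log(1+e^{2s}/q).
\]
We claim that
\begin{equation}\label{eq:apriori}
X\le\frac4{15}\Lambda,\qquad\Lambda\ge15\log\Big(1+\frac{e^s}{15}\Big).
\end{equation}
For the first bound, put $c=e^t/q$ and $M=4K/15\ge4$. Taylor's theorem, $\binom M3\ge M$ and $c+c^3\ge2c^2$ give
\[
(1+c)^M\ge1+Mc+\binom M2c^2+\binom M3c^3\ge1+\frac{M(M+3)}2c^2.
\]
Also $M(M+3)/2-q=(2M-1)(M-4)/4\ge0$, and $qc^2\ge e^{2s}/q$. So $X\le M\log(1+c)=4\Lambda/15$. For the second bound, note that $\Lambda\ge K\log(1+e^s/K)$, and the right side increases with $K$.

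\medskip
\textbf{Step 2: reduction to a function of one variable.} Choose
\[
\rho_k=\frac{\lambda_k}{\sum_j\lambda_j},\qquad\pi_k=\alpha\rho_k+\frac{1-\alpha}K,\qquad
\alpha=\begin{cases}1/2,&s\le5,\\1,&s>5.\end{cases}
\]
By (\ref{eq:assume}), all $\rho_k$ lie in $J=(0,X/\Lambda]\subseteq(0,4/15]$, and so does their mean $1/K$. For a scalar $\rho\in J$, write $\pi=\alpha\rho+(1-\alpha)/K$ and define
\begin{equation}\label{eq:F}
F(\rho)=\rho(1-\pi)\log(e^{\Lambda\rho}-1)-\rho B(\pi)-\pi\log\pi-\frac{s(\rho-\pi)^2}{4\pi}.
\end{equation}
Assumption (\ref{eq:assume}) gives $z_k\ge\log(e^{\Lambda\rho_k}-1)$. Multiply (\ref{eq:c1}) by $\rho_k$, sum over $k$, and apply (\ref{eq:c3}). We obtain
\begin{equation}\label{eq:sumF}
\sum_kF(\rho_k)\le s,\qquad\text{with strict inequality if }\sum_k\lambda_k>\Lambda.
\end{equation}
On the other hand,
\[
KF(1/K)=\frac qK(t-\log q)-B(1/K)+\log K=s.
\]
We show below that $F''>0$ on $J$. Jensen's inequality then gives $\sum_kF(\rho_k)\ge s$, with equality only if all $\rho_k=1/K$. Comparing with (\ref{eq:sumF}), we get $\sum_k\lambda_k=\Lambda$ and $\rho_k=1/K$. Thus $\lambda_k=\lambda_*$ for all $k$.

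\medskip
\textbf{Step 3: the second derivative.} Put
\[
x=\Lambda\rho\le X,\qquad\theta=\frac{\alpha\rho}{\pi}\in(0,1],\qquad E(x)=\log\frac{e^x-1}x=\log\int_0^1e^{xu}\,du.
\]
The function $E$ is convex, with $E(0)=0$ and $E'(0)=1/2$. So for $x\ge0$,
\begin{equation}\label{eq:E}
E''\ge0,\qquad E'\ge1/2,\qquad E\le xE'.
\end{equation}
Let $F_1,\dots,F_4$ be the four terms of (\ref{eq:F}), with their signs. Using $\log(e^x-1)=\log x+E(x)$ and $d\pi/d\rho=\alpha$, we find
\begin{align*}
\rho F_1''&=(1-\pi)(1+2xE'+x^2E'')-2\alpha\rho\,(1+xE'+E+\log x),\\
\rho F_2''&=-2\alpha\rho\log\frac{1-\pi}\pi+\frac{\alpha\rho\theta}{1-\pi},\\
\rho F_3''&=-\alpha\theta,\\
\rho F_4''&=-\frac{s\rho(\pi-\alpha\rho)^2}{2\pi^3}=-\frac s{2\alpha}\theta(1-\theta)^2.
\end{align*}
On $J$ we have $\rho,\pi\le4/15$, so $1-\pi-2\alpha\rho>0$. By (\ref{eq:E}),
\[
\rho F_1''\ge(1-\pi-2\alpha\rho)(1+x)-2\alpha\rho\log x.
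\]
Since $x/\pi=\Lambda\theta/\alpha$ and $\theta-2\log\theta\ge1$ on $(0,1]$,
\[
\rho F_2''-2\alpha\rho\log x\ \ge\ -2\alpha\rho\log\frac{\Lambda\theta}\alpha+\alpha\rho\theta\ \ge\ -2\alpha\rho\log\frac\Lambda\alpha+\alpha\rho.
\]
Adding the four terms gives
\begin{equation}\label{eq:F2}
\rho F''\ge(1-\pi-2\alpha\rho)(1+x)-2\alpha\rho\log\frac\Lambda\alpha+\alpha\rho-\alpha\theta-\frac s{2\alpha}\theta(1-\theta)^2.
\end{equation}

\medskip
\textbf{Step 4: positivity for $s>5$.} Here $\alpha=\theta=1$ and $\pi=\rho$, so (\ref{eq:F2}) reads
\[
F''\ge\Lambda-2\log\Lambda-2-3x.
\]
By (\ref{eq:apriori}), $\Lambda\ge15(s-\log15)\ge15s-41>34$. For $\Lambda\ge34$ we have $2\log\Lambda+2\le0.3\Lambda$. Also $x\le\log(1+e^{2s}/14)\le2s-\log13\le2s-2.5$. Therefore
\[
F''\ge0.7(15s-41)-6s+7.5=4.5s-21.2>0.
\]

\medskip
\textbf{Step 5: positivity for $s\le5$.} Here $\alpha=1/2$, and $1-\pi-\rho\ge\frac{29}{30}-\frac32\rho>\frac12$. Hence
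\[
(1-\pi-\rho)(1+x)\ge\frac{29}{30}-\frac32\rho+\frac{\Lambda\rho}2.
\]
The bounds $2\theta(1-\theta)^2\le(1-\theta)/2$ and $\theta(1-\theta)^2\le4/27$ give
\[
\frac\theta2+s\theta(1-\theta)^2\le\frac12+\frac4{27}\max\{s-2,0\}.
\]
So (\ref{eq:F2}) yields
\[
\rho F''\ge\frac7{15}-\rho\,\psi(\Lambda)-\frac4{27}\max\{s-2,0\},\qquad\psi(\Lambda):=1+\log(2\Lambda)-\frac\Lambda2.
\]
The function $\psi$ has maximum $\psi(2)=\log4<7/5$ and is negative on $[8,\infty)$. If $s\le5/2$, then
\[
\rho F''\ge\frac7{15}-\frac4{15}\cdot\frac75-\frac2{27}=\frac{13}{675}>0.
\]
If $5/2<s\le5$, then $e^s>12$, and (\ref{eq:apriori}) gives $\Lambda>15\log1.8>8$. So $\rho F''\ge\frac7{15}-\frac49=\frac1{45}>0$. This completes the proof that $F''>0$ on $J$.

\subsection{Identifying the configuration}

We now know that $z_k=t-\log q$ for all $k$. Let $\bar\w=\Avg_k\w_k$ and
\[
\Delta=K-\sum_k\langle\h_k,\w_k-\bar\w\rangle.
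\]
Expanding the squares shows that, for every configuration,
\begin{equation}\label{eq:Delta}
2\Delta=\sum_k\|\h_k-\w_k+\bar\w\|^2+K\|\bar\w\|^2+\sum_k\big(2-\|\h_k\|^2-\|\w_k\|^2\big).
\end{equation}
All terms on the right are nonnegative. By (\ref{eq:unif}), $\langle\h_k,\w_k-\bar\w\rangle\ge1$ for all $k$, so $\Delta\le0$. Hence $\bar\w=\mathbf0$, $\h_k=\w_k$ and $\|\w_k\|=1$. Equality then holds in (\ref{eq:unif}), and thus in the Jensen inequality behind it. So $\langle\w_k,\w_j\rangle$ is the same for all $j\ne k$. Since $\sum_j\w_j=\mathbf0$, this value is $-1/q$, and the configuration is in neural collapse. \hfill$\square$

\section{Proof for Theorem \ref{thm:price}}\label{app:price}

\textbf{Upper bound.} If $\W$ is an ETF, (\ref{eq:unif}) shows that every error is at least $\eps_*$, with equality at $\h_{k,i}=\w_k$. So $\Lf=\phi(\eps_*)$, as shown for CE in \cite[Theorem 1]{yang}.

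Now take any feasible point of (\ref{eq:lpm}), and let $\eps_k$ be the smallest error in class $k$. By the AM--GM inequality and (\ref{eq:gm}), its objective value is at least
\[
\frac1N\sum_kn_k\phi(\eps_k)\ge\frac KN\Big(\prod_kn_k\phi(\eps_k)\Big)^{1/K}\ge\frac GA\,\phi(\eps_*).
\]
This proves (i).

\medskip
\textbf{Lower bound.} We tilt all classifier vectors in one direction and tilt the features, by a smaller amount, in the opposite direction. To first order, this changes all margins of a class by the same amount.

\begin{lemma}\label{lem:shift}
Let $K\ge3$, $d\ge K-1$ and $s>0$, and let $\ba\in\mathbb{R}^K$ satisfy $\sum_ka_k=0$. There are $\w_k,\h_k$ in the unit ball such that, for every $k$,
\[
\eps_k\ \le\ -\log(1-\eps_k)\ \le\ q\exp\big(-t-a_k+4\|\ba\|^2/s\big).
\]
\end{lemma}
\begin{proof}
Take a simplex ETF $\m_1,\dots,\m_K$ and put
\[
c_k=\frac{a_k}{s(1-q^{-2})},\qquad\bv=\frac qK\sum_kc_k\m_k,\qquad\bu_k=\bv-c_k\m_k.
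\]
Since $\sum_kc_k=0$, we have $\langle\bv,\m_k\rangle=c_k$. So $\bu_k\perp\m_k$ and $\|\bu_k\|\le\|\bv\|$. For $q\ge2$ we have $q/K\le1-q^{-2}$ and $1-q^{-2}\ge3/4$, whence
\[
\|\bv\|^2=\frac qK\sum_kc_k^2\le\frac{4\|\ba\|^2}{3s^2}.
\]
The vectors
\[
\w_k=\frac{\m_k-\bu_k}{\sqrt{1+\|\bv\|^2}},\qquad\h_k=\frac{\m_k+\bu_k/q}{\sqrt{1+\|\bv\|^2}}
\]
lie in the unit ball. For $j\ne k$, let $\mu_{jk}=\langle\h_k,\w_k-\w_j\rangle$. Using $\langle\m_k,\bu_j\rangle=c_k+c_j/q$, we get
\begin{align*}
(1+\|\bv\|^2)\mu_{jk}&=\frac Kq+\Big(c_k+\frac{c_j}q\Big)-\frac1q\Big(c_j+\frac{c_k}q\Big)+\frac{\langle\bu_k,\bu_j-\bu_k\rangle}q\\
&\ge\frac Kq+\frac{a_k}s-\|\bv\|^2.
\end{align*}
Since $\mu_{jk}\le2$, it follows that
\[
s\mu_{jk}\ge t+a_k-3s\|\bv\|^2\ge t+a_k-4\|\ba\|^2/s.
\]
Finally, $-\log(1-\eps_k)=\log\big(1+\sum_{j\ne k}e^{-s\mu_{jk}}\big)\le\sum_{j\ne k}e^{-s\mu_{jk}}$.
\end{proof}

For the CE loss, apply the lemma with $a_k=\log(n_k/G)$, and give every sample of class $k$ the feature $\h_k$. This yields
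\begin{equation}\label{eq:upper}
\Ll\le\frac GA\,qe^{-t}e^{4D/s}.
\end{equation}
Also $\Lf\ge\eps_*=(1-\eps_*)qe^{-t}$. Dividing proves (ii).

For (iii), take $a_k=\beta^{-1}\log(n_k/G)$. As $s\to\infty$ we have $\eps_*\sim qe^{-t}$, so the lemma gives $\phi(\eps_k)\le(1+o(1))(G/n_k)\phi(\eps_*)$. Therefore $\Ll\le(1+o(1))(G/A)\Lf$. Together with (i), this proves (iii). \hfill$\square$

\section{Proof for Theorem \ref{thm:structure}}\label{app:structure}

At a global minimizer, each sample has loss at most $N\Lf=O(e^{-t})$. For large $s$ this is less than $\log2$. Each feature of class $k$ minimizes the convex function $-\log p_k(\h)$ over the unit ball. Every minimizer of this function has $p_k>1/2$, so all its margins are positive. It must then have unit norm, since otherwise lengthening it would lower the loss. A convex subset of the unit sphere has at most one point, so $\h_{k,i}=\h_k$ for all $i$.

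For $j\ne k$, put
\[
\mu_{jk}=\langle\h_k,\w_k-\w_j\rangle,\qquad S_k=\sum_{j\ne k}e^{-s\mu_{jk}},\qquad y_{jk}=t+\log\frac{n_k}G-s\mu_{jk}.
\]
The loss of class $k$ is $\log(1+S_k)=O(e^{-t})$, so it equals $S_k(1+O(e^{-t}))$. Averaging over the $Kq$ ordered pairs $j\ne k$, we get
\[
\Ll=\frac GA\,qe^{-t}\,\Avg(e^{y_{jk}})\,\big(1+O(e^{-t})\big).
\]
By (\ref{eq:upper}), $\Avg(e^{y_{jk}})\le1+O(1/s)$.

Let $\bar\w$ and $\Delta$ be as in (\ref{eq:Delta}). Since $\sum_{j\ne k}\mu_{jk}=K\langle\h_k,\w_k-\bar\w\rangle$ and $\sum_k\log(n_k/G)=0$, we have $\Avg(y_{jk})=s\Delta/q$. Hence
\[
\Avg\big(e^{y_{jk}}-1-y_{jk}\big)+\frac{s\Delta}q\le O(1/s).
\]
Every term on the left is nonnegative. So $y_{jk}=O(s^{-1/2})$ for all $j\ne k$, and $\Delta=O(s^{-2})$.

The first estimate gives (\ref{eq:equal}), because $n_kp_j(\h_k)=Ge^{-t}e^{y_{jk}}/(1+S_k)$. It also gives $\log(1+S_k)\sim(G/n_k)qe^{-t}\sim(G/n_k)\Lf$. The second estimate and (\ref{eq:Delta}) give $\|\bar\w\|=O(1/s)$, $\|\h_k-\w_k\|=O(1/s)$ and $\|\w_k\|^2=1-O(s^{-2})$. Since $\mu_{jk}=K/q+O(1/s)$,
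\[
\langle\w_k,\w_j\rangle=1-\mu_{jk}+O(1/s)=-\frac1q+O(1/s).
\]
This proves (\ref{eq:angles}). \hfill$\square$

\section{Limitations}\label{app:limit}

Our results concern optimal training losses without a bias term. They make no claim about test accuracy or training dynamics. The lower bound on the learnable loss holds for any backbone that obeys the norm bounds, but attaining $\Lf$ requires a backbone that can fit the ETF. We determine the supremum of $\Gamma$, not its value at each scale. The two bounds in Theorem~\ref{thm:price}(ii) are close when $s$ is large compared with $D$ and $\log K$, and at smaller scales the price may be well below $A/G$. The dot-regression loss of \cite{yang} is not covered. With a learnable classifier that loss is degenerate, since it vanishes when all vectors equal one unit vector.

\section{Detailed Comparison with the Closest Studies}\label{app:compare}

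The two optimization problems, and the solution of the fixed one for CE, are due to \cite{yang}.

Inequality (\ref{eq:unif}) and the bound $\Delta\ge0$ form the standard proof of balanced optimality \cite{lu,graf,fang,yaras}. In our notation they give
\[
\prod_k\frac{\eps_k}{1-\eps_k}\ge\Big(\frac{\eps_*}{1-\eps_*}\Big)^K.
\]
This is asymptotically equivalent to (\ref{eq:product}) when all errors tend to zero, and Appendix~\ref{app:structure} uses the standard argument in that regime. It does not give (\ref{eq:product}) at a fixed scale. Indeed, it also holds under averaged constraints, where (\ref{eq:product}) is false by Remark~\ref{rem:avg}. Conversely, (\ref{eq:product}) implies it, since two applications of AM--GM give $\prod_k(1-\eps_k)\le(1-\eps_*)^K$. The weighted Jensen step in Lemma~\ref{lem:center} is the Gibbs variational inequality. The new steps are the choice of weights from the errors, the bound (\ref{eq:c3}) that lets two sets of weights be used together, and the convexity of (\ref{eq:F}).

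The reduction of normalized CE to a maximum-margin problem at large scale is studied in \cite{xzhou,jiang}. It explains qualitatively why the angles in Theorem~\ref{thm:structure} tend to those of the ETF. That limit problem does not see the class sizes. They enter through corrections of order $1/s$ to the margins, which Lemma~\ref{lem:shift} and Theorem~\ref{thm:structure} determine and which produce the factor $A/G$.

\end{document}
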